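# How Far Least-Squares Forecasting Follows a Chirp: Exact Limit and Horizon of a Boundary Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary effects in time-frequency analysis can be reduced by extending the signal with a linear recurrence fitted by least squares. The existing guarantee for this method concerns sums of sine waves. We determine what the extension does when the frequencies vary. Consider a smooth AM-FM signal with modulation speed $\epsilon$, distinct frequencies and nonzero chirp rates, observed in Gaussian white noise of variance $\sigma^2$. Fit a recurrence of length $M\sim\epsilon^{-\mu}$, $0<\mu<1/2$, on $K\asymp\epsilon^{-1/2}$ samples, with $\sigma$ constant or a positive power of $\epsilon$. We prove that, on the scale of $\epsilon^{-1/2}$ samples, the envelope of each extended component converges in probability to the solution of an explicit differential equation. Its order $n$ is the integer part of the limit of $\log(K/\sigma^2)/(2\log(K/M))$. When this limit is not an integer and $n$ is then sent to infinity, the extension follows the signal for $(2+o(1))\sqrt{n/(eb)}$ samples and fails just beyond, where $b$ is the largest chirp rate. The case of $M$ proportional to $K$ is not covered.

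## I. Introduction

A windowed time-frequency (TF) representation at the present instant needs half a window of samples that have not been measured yet. Meynard and Wu [1] supply them with an algorithm called SigExt, which fits a linear recurrence of length $M$ to the last $K$ samples and iterates it. They bound the bias and covariance of the forecast for sums of sine waves. For the adaptive harmonic model (AHM) [2], in which amplitudes and frequencies vary slowly, they argue that the signal is locally close to such a sum.

This argument does not reach the scale at which the analysis is done. After $\ell$ samples, a component with chirp rate $b$, in radians per squared sample, differs from its tangent sine wave by the phase $b\ell^2/2$. The window that concentrates it best has length of order $b^{-1/2}$, and over this length the difference is of order one. Moreover, the recurrence is trained only on frequencies that the component has already left. Does it nevertheless continue a chirp as a chirp, and for how long?

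The closest earlier work falls into three classes.

The first is linear prediction. SigExt is the covariance method [3]. Kumaresan [4] located the extraneous zeros of the minimum-norm predictor of an exponential sum, and Lemma 2(ii) below is a continuous relative of his result. Tracking of a noisy chirp by recursive least squares was studied in [5], where the filter keeps receiving data.

The second concerns short delay windows. Gibson *et al.* [6] found that their principal components are Legendre-filtered derivatives, whose variances decay geometrically until they meet the noise floor; see also [7], [8]. Our choice of coordinates rests on this idea. These works describe the embedding and models built on a truncated decomposition, whereas SigExt truncates nothing.

The third is noiseless approximation by exponential sums of a prescribed order. The differential approximation method selects the operator that best annihilates a function. Derevianko and Plonka [9] analyze it for the Gaussian, where it leads to Hermite zeros. Lubinsky and Saff [10] study Padé approximants of partial theta series, which amounts to Prony's method for a discrete chirp.

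In this paper, we find the limit of the iterated forecast for $K\asymp b^{-1/2}$ and $M$ a smaller power of $K$. There are two main results.

1. *SigExt performs differential approximation, at an order selected by the noise.* Although it fits a growing number of unregularized coefficients, it acts on each component as a differential equation of finite order $n$. We determine $n$, the equation, and the transition between consecutive orders.
2. *The limit has a sharp horizon.* For AHM signals with nonzero chirp rates, and away from the transitions, the error after $\xi\sqrt{n/b}$ samples is $(e\xi^2/4+o(1))^n$ for $0<\xi<2$ as $n\to\infty$.

To our knowledge, this is the first analysis of SigExt at a scale where the frequency modulation is not negligible.

Section II recalls the algorithm. Section III states the results, and Section IV works out the first orders. The two theorems are proved in the appendices.

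## II. Algorithm

We place the last observed sample at time $0$ and set $I=\{-K+1,\dots,0\}$. A *filter* is a complex polynomial $B(\zeta)=\sum_{r=0}^MB_r\zeta^r$. It acts by $(B*x)[t]=\sum_rB_rx[t-r]$.

### A. Step 1: Extension by Forecasting

SigExt computes
$$A=\arg\min_{B:\,B_0=1}\ \sum_{t\in I}|(B*x)[t]|^2 .$$
It then defines $\tilde x[t]=x[t]$ for $t\le0$ and $(A*\tilde x)[t]=0$ for $t\ge1$.

In our model the minimizer is almost surely unique, and it is real. The matrix $\tilde{\mathbf A}=\mathbf Y\mathbf X^T(\mathbf X\mathbf X^T)^{-1}$ of [1] is the companion matrix of this recurrence. Its nonzero eigenvalues are the reciprocals of the zeros of $A$. Arithmetic is assumed exact.

### B. Step 2: Extended Time-Frequency Representation

The TF representation is computed from $\tilde x$ and restricted to $t\le0$. For a $C^1$ window $g$ supported in $[-T,T]$ and a scale $h>0$, we use the short-time Fourier transform
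$$V_x(t,\omega)=h\sum_\ell x[\ell]\,g(h(\ell-t))\,e^{-i\omega\ell}.$$

## III. Theoretical Performance

### A. Signal Model

Let $h\to0$ and $\mathcal J=\{\pm1,\dots,\pm J\}$. We observe
$$x=z+\sigma w,\qquad z[t]=\sum_{j\in\mathcal J}e^{i\omega_jt}f_j^h(ht),\tag{1}$$
where $w$ is real standard Gaussian white noise. The frequencies $\omega_1,\dots,\omega_J\in(0,\pi)$ are fixed and distinct, $\omega_{-j}=-\omega_j$, and $f^h_{-j}=\overline{f_j^h}$. Put $m=Mh$. We make three assumptions.

**(H1)** $Kh\to k\in(0,\infty)$. For some $c_0>0$, we have $h^{-c_0}\le M\le h^{c_0-1}$ and $h^{1/c_0}\le\sigma\le1/c_0$.

**(H2)** The envelopes $f_j^h$ are smooth and converge to $f_j$, with all derivatives, on compact sets. For each $j$, the functions $f_j,f_j',f_j'',\dots$ are linearly independent on $[-k,0]$.

**(H3)** For an integer $n\ge0$,
$$\frac{\sigma^2h}{m^{2n}}\to\lambda\in[0,\infty),\qquad\frac{\sigma^2h}{m^{2n+2}}\to\infty .$$

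Under (H1), every sequence of parameters has a subsequence satisfying (H3). Thus (H3) only labels the possible limits.

### B. Forecasting Error

Write $D=d/du$. Let $Q_{jp}$ be the monic polynomial of degree $p$ that minimizes
$$\frac1k\int_{-k}^0|Q(D)f_j(u)|^2\,du,$$
and let $\nu_{jp}>0$ be the minimum. Set
$$b_p=\frac{p!}{(2p)!},\qquad d_p=\frac{(2p+1)!}{p!}.$$
For $n\ge1$, define
$$R_j=Q_{jn}+\tau_jQ_{j,n-1},\qquad\tau_j=\frac{\lambda\,d_{n-1}}{b_n\,\nu_{j,n-1}},$$
and let $F_j$ be the solution of
$$R_j(D)F_j=0,\qquad F_j^{(p)}(0)=f_j^{(p)}(0)\quad(0\le p<n).\tag{2}$$
For $n=0$, set $R_j=1$ and $F_j=0$.

**Theorem 1.** *Assume (H1)–(H3). For every $T>0$,*
$$h\sum_{1\le\ell\le T/h}\Big|\tilde x[\ell]-\sum_{j\in\mathcal J}e^{i\omega_j\ell}F_j(h\ell)\Big|^2\longrightarrow0\quad\text{in probability}.$$
*Moreover, for every root $s$ of $R_j$, the matrix $\tilde{\mathbf A}$ has an eigenvalue $\exp(i\omega_j+h(s+o_{\mathbb P}(1)))$.*

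*Proof.* See Appendix A. ∎

Products of distinct carriers average out. The mean square error against the clean signal, over $T/h$ forecast samples, therefore converges in probability to
$$\mathrm{MSE}_n(T)=\frac1T\sum_{j\in\mathcal J}\int_0^T|F_j-f_j|^2du.\tag{3}$$

The order $n$ depends neither on the envelopes nor on the number of components. Reducing the noise raises it. Within the range (H1), no error of size $1/(K\sigma^2)$, such as the bounds of [1] allow, appears in the limit.

The parameter $\lambda$ describes the transitions. As it increases from $0$ to $\infty$, the polynomial $R_j$ passes, up to normalization, from $Q_{jn}$ to $Q_{j,n-1}$.

### C. Adaptive Harmonic Model

Consider
$$z[t]=\sum_{j=1}^Ja_j(\epsilon t)\cos\big(\epsilon^{-1}\phi_j(\epsilon t)+\varphi_j\big),\tag{4}$$
with $a_j$ and $\phi_j$ smooth. Assume that $a_j(0)>0$, that $\phi_j(0)=0$, that the frequencies $\omega_j=\phi_j'(0)\in(0,\pi)$ are distinct, and that $\beta_j=\phi_j''(0)\ne0$.

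With $h=\sqrt\epsilon$, Taylor's formula gives (1) and (H2), with
$$f_j(u)=\tfrac12a_j(0)e^{i\varphi_j}e^{i\beta_ju^2/2}.$$
The limit thus depends on the modulations only through the current amplitudes, phases, frequencies and chirp rates.

Take $K\sim k\epsilon^{-1/2}$, $M\sim\epsilon^{-\mu}$ with $0<\mu<1/2$, and $\sigma=\sigma_0\epsilon^\alpha$ with $\alpha\ge0$. Then (H1) and (H3) hold with
$$n=\Big\lfloor\frac{1+4\alpha}{2-4\mu}\Big\rfloor=\Big\lfloor\lim\frac{\log(K/\sigma^2)}{2\log(K/M)}\Big\rfloor .\tag{5}$$
We have $\lambda=\sigma_0^2$ if the fraction is an integer, and $\lambda=0$ otherwise. We call the second case *noncritical*.

The differential equation is explicit. For $f(u)=e^{i\beta u^2/2}$, expanding $f(u+y)/f(u)$ in powers of $y$ gives
$$Q(D)f(u)=f(u)\,\big(e^{i\beta\partial_s^2/2}Q\big)(i\beta u).$$
Let $P_n$ be the monic Legendre polynomial of $[-k,0]$. Since $|f|=1$, the minimizer satisfies
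$$Q_n(D)f=(i\beta)^nP_nf,\qquad Q_n(s)=e^{-i\beta\partial_s^2/2}\Big[(i\beta)^nP_n\Big(\frac{s}{i\beta}\Big)\Big].\tag{6}$$
Let $F^{[n]}$ be the solution of (2) for this $f$, with $\lambda=0$. Set $E_n=f-F^{[n]}$.

**Theorem 2.** *Fix $k>0$ and $\beta\ne0$. For $n\ge1$ and $u\ge0$,*
$$|E_n(u)|\le\frac{n!}{(2n)!}\,|\beta|^n(u+k)^{2n}\exp\big((2\sqrt{n|\beta|}+|\beta|k)u\big).\tag{7}$$
*As $n\to\infty$, uniformly for $\xi$ in compact subsets of $(0,2)$,*
$$\big|E_n\big(\xi\sqrt{n/|\beta|}\big)\big|^{1/n}\longrightarrow\frac{e\,\xi^2}{4}.\tag{8}$$
*The same limit holds for the maximum of $|E_n|^{1/n}$ over $[0,\xi\sqrt{n/|\beta|}]$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *In the noncritical case of (4)–(5), fix a tolerance $\delta>0$. Let $T_n=\inf\{T:\mathrm{MSE}_n(T)>\delta\}$ and $\beta_*=\max_j|\beta_j|$. Then*
$$T_n\sim2\sqrt{\frac{n}{e\beta_*}}\qquad(n\to\infty).$$

*Proof.* Apply Theorem 2 at $T=\xi\sqrt{n/\beta_*}$. If $\xi<2/\sqrt e$, every error in (3) is exponentially small on $[0,T]$. If $2/\sqrt e<\xi<2$, the error of the fastest chirp is exponentially large on a fixed fraction of $[0,T]$. ∎

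With $b=\epsilon\beta_*$, the horizon in samples is therefore asymptotic to
$$\sqrt{\frac{2\log(K/\sigma^2)}{e\,b\,\log(K/M)}}\,,$$
where first $\epsilon\to0$ and then $n\to\infty$. It exceeds the range $b^{-1/2}$ of the sine-wave approximation by an unbounded factor.

### D. Performance of the Boundary Effects Reduction

**Corollary 2.** *Consider the noncritical case of (4)–(5). Let $V_x$ be computed from the true continuation of the noisy signal. Then*
$$\sup_{t\le0,\ \omega}|V_{\tilde x}-V_x|\le\|g\|_{L^1}\sum_{j\in\mathcal J}\max_{[0,T]}|F_j-f_j|+o_{\mathbb P}(1).$$
*For a fixed window, the first term on the right is at most $n^{-n+o(n)}$. For each signal and each $\sigma_0,\alpha,k$, some choice $M=\epsilon^{-1/2+o(1)}$ makes the left side tend to zero in probability for every window.*

*Proof.* Only samples $1\le\ell\le T/h$ contribute. The future noise contributes $o_{\mathbb P}(1)$, by Abel summation and the argument of Lemma 1(a). Theorem 1 and the Cauchy–Schwarz inequality give the bound, and (7) gives its size.

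For the last claim, use (7) to choose noncritical $\mu_q\uparrow1/2$ for which $q\,\mathrm{MSE}_n(q)<1/q$. Theorem 1 provides $\epsilon_q\downarrow0$ such that, for $\epsilon\le\epsilon_q$, we have $h\sum_{1\le\ell\le q/h}|\tilde x[\ell]-z[\ell]|^2<2/q$ with probability at least $1-1/q$. Use the exponent $\mu_q$ when $\epsilon_{q+1}<\epsilon\le\epsilon_q$. ∎

No fixed $\mu<1/2$ makes the forecast exact in the limit. Indeed, a chirp solves no equation of the form (2), so (3) is positive.

## IV. Explicit Examples

The following formulas come from (2) and (6); we report no simulations. Take a constant noise level and the normalized envelope $e^{i\beta u^2/2}$. The order increases at $\mu=1/4,\,3/8,\,5/12,\dots$

| Exponent of $M$ | $n$ | Limit of the extended envelope |
|---|---|---|
| $0<\mu<1/4$ | 0 | $0$ |
| $\mu=1/4$ | 1 | $\exp\big(-(i\beta k/2+8\sigma^2/a(0)^2)u\big)$ |
| $1/4<\mu<3/8$ | 1 | $e^{-i\beta ku/2}$ |
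| $3/8<\mu<5/12$ | 2 | $e^{-i\beta ku/2}\big(\cosh\varsigma u+\frac{i\beta k}{2\varsigma}\sinh\varsigma u\big)$, with $\varsigma^2=i\beta-\beta^2k^2/12$ |

The first row is equivalent to zero-padding. The third is a sine wave at the frequency that the signal had in the middle of the training interval. From $n=2$ on, the extension is no longer a single tone.

These higher orders use explosive modes. By (6), the sum of the roots of $Q_n$ is purely imaginary, and the sum of their squares has imaginary part $\beta n(n-1)$. For $n\ge2$, some root must then have positive real part. By Theorem 1, in the noncritical case, $\tilde{\mathbf A}$ has an eigenvalue of modulus at least $1+c\sqrt\epsilon$ with probability tending to one, for some $c>0$.

## V. Conclusion

Under (H1)–(H3), SigExt extends each envelope by a differential equation whose order is fixed by $K$, $M$ and $\sigma$. On AHM signals with nonzero chirp rates, this explains how a recurrence with constant coefficients follows a changing frequency, and it gives a sharp horizon at large order.

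Two questions remain open. Our proof requires $K/M$ to grow like a power of $K$, so it does not cover the ratio $K=2.5M$ used for the respiratory data in [1]. It also treats a fixed order, so the choice of $M$ in the last claim of Corollary 2 is not explicit.

## Appendix A. Proof of Theorem 1

### A. Preliminaries

#### 1) Notations

Let $\mathcal P$ be the space of filters with $B_0=0$. We write
$$\langle B,B'\rangle=\sum_rB_r\overline{B'_r},\qquad\langle u,v\rangle_I=\frac1K\sum_{t\in I}u[t]\overline{v[t]}.$$
The norm $\|B\|_q$ is that of $L^q$ of the unit circle with normalized measure. Thus $|B_r|\le\|B\|_1$ and $\|B\|_\infty\le(M+1)\|B\|_1$.

Constants $c,C>0$ do not depend on $h$. The notation $U\lesssim U'$ means $U\le C(\log1/h)^CU'$. By (H1), both $m$ and $1/M$ are at most $h^{c_0}$, so their positive powers absorb these logarithms.

We use Abel summation freely. We also use the classical fact that truncating a trigonometric polynomial of degree $O(M)$ to an interval of exponents multiplies its supremum by at most $C\log M$.

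Fix an integer $N\ge n+3$ with $m^N\le\sigma^2h^4$. Indices $p$ range over $0,\dots,N-1$.

Define $Q^h_{jp}$ and $\nu^h_{jp}$ like $Q_{jp}$ and $\nu_{jp}$, using $f^h_j$ and the average over the points $ht$, $t\in I$. They converge to $Q_{jp}$ and $\nu_{jp}$. For fixed $j$, the sequences $Q^h_{jp}(D)f_j^h(ht)$ are orthogonal on $I$.

For a filter $B$, define $\pi_{jp}(B)$ and $\chi_{jp}(B)$ by
$$\pi_{jp}(B)=\sum_rB_re^{-i\omega_jr}\frac{(-r/M)^p}{p!},\qquad\sum_p\pi_{jp}(B)(ms)^p=\sum_pm^p\chi_{jp}(B)Q^h_{jp}(s).$$
Then $\chi_{jp}=\pi_{jp}+\sum_{q>p}O(m^{q-p})\pi_{jq}$, and $\chi_{jp}(1)=\delta_{p0}$. Abel summation gives $|\chi_{jp}(B)|\lesssim\|B\|_\infty$.

Set $|B|_z^2=\sum_{j,p}m^{2p}|\chi_{jp}(B)|^2$. Evaluating at $s=0$ shows that $|B(e^{-i\omega_j})|\le C|B|_z$. By Taylor's formula, for $ht$ in a bounded set,
$$(B*z)[t]=\sum_{j,p}m^p\chi_{jp}(B)\,e^{i\omega_jt}\,Q^h_{jp}(D)f^h_j(ht)+O(m^NM\|B\|_1).\tag{9}$$
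The same expansion holds with any other uniformly smooth envelopes in place of the $f_j^h$.

On $\mathcal P$, we can write $\chi_{jp}(B)=\langle B,G_{jp}\rangle$. The coefficients of $G_{jp}$, for $1\le r\le M$, are $e^{i\omega_jr}q_{jp}(r/M)$. Here $q_{jp}(y)=(-y)^p/p!+O(m)$ is a polynomial of degree less than $N$. On the closed unit disc,
$$|G_{jp}(\zeta)|\le C\min\big(M,\ |1-e^{i\omega_j}\zeta|^{-1}\big).\tag{10}$$

The matrix $H=(\chi_{jp}(G_{j'p'})/M)$ converges to a positive definite matrix. The limit is block diagonal in $j$, and each block is the Gram matrix of the functions $(-y)^p/p!$ on $[0,1]$.

Let $\mathcal V$ be the span of the $G_{jp}$. Let $B^{jp}\in\mathcal V$ be the dual basis, defined by $\chi_{j'p'}(B^{jp})=\delta_{jj'}\delta_{pp'}$. By (10),
$$\|B^{jp}\|_\infty\le C,\qquad\|B^{jp}\|_1\lesssim1/M.\tag{11}$$

#### 2) Lemmas

**Lemma 1 (Noise).** *With probability tending to one, the following bounds hold simultaneously.*

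*(a) For every $\theta$ and every integer interval $I'\subset[-K-M,0]$, we have $|\sum_{t\in I'}w[t]e^{it\theta}|\lesssim|I'|^{1/2}$.*

*(b) For all filters $B,B'$,*
$$|\langle B*w,B'*w\rangle_I-\langle B,B'\rangle|\lesssim\sqrt m\,\|B\|_\infty\|B'\|_1 .$$

*(c) For every filter $B$, every $\omega$ and every $\varphi\in C^1([-k-1,0])$,*
$$|\langle B*w,e^{i\omega t}\varphi(ht)\rangle_I|\lesssim\sqrt h\,\big(\sqrt m\,\|B\|_\infty+|B(e^{-i\omega})|\big)\|\varphi\|_{C^1}.$$

*Proof.* (a) Apply the Gaussian tail bound to all intervals and to a grid of $\theta$ with mesh $h^{10}$. The derivative in $\theta$ controls the values between grid points.

(b) Put
$$\mathcal E(\theta,\theta')=\sum_{r,r'=0}^M\Big(\frac1K\sum_{t\in I}w[t-r]w[t-r']-\delta_{rr'}\Big)e^{-ir\theta+ir'\theta'}.$$
The difference in (b) is the mean of $B(e^{i\theta})\overline{B'(e^{i\theta'})}\mathcal E(\theta,\theta')$ over both angles.

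Now $\mathcal E$ is a centered quadratic form in $w$. The coefficient of $w[t_1]w[t_2]$ vanishes unless $|t_1-t_2|\le M$. Otherwise it is $1/K$ times a geometric sum with at most $M+1$ terms. The Frobenius norm of the form is therefore at most
$$\Phi=C\sqrt{M/K}\,\min\big(M,\ |e^{i\theta}-e^{i\theta'}|^{-1}\big).$$
The Hanson–Wright inequality [11] gives $\mathbb P(|\mathcal E|>y\Phi)\le Ce^{-cy}$. A grid as in (a) yields $|\mathcal E|\lesssim\Phi$ everywhere. Hence $\sup_{\theta'}\int|\mathcal E|\,d\theta\lesssim\sqrt m$, which proves (b).

(c) Write $B(\zeta)=B(e^{-i\omega})+(1-e^{i\omega}\zeta)B^\flat(\zeta)$. The constant term is handled by (a) and Abel summation.

Bernstein's inequality gives $|B^\flat(\zeta)|\le\|B\|_\infty\min(M,2/|1-e^{i\omega}\zeta|)$ on the circle. Thus $\|B^\flat\|_1\lesssim\|B\|_\infty$. By (a), the sequence $y_t=e^{-i\omega t}(B^\flat*w)[t]$ satisfies $|y_t|\lesssim\sqrt M\|B\|_\infty$.

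The remaining term is $K^{-1}\sum_{t\in I}(y_t-y_{t-1})\overline{\varphi(ht)}$. Summation by parts and $\sqrt M/K\asymp\sqrt{mh}$ finish the proof. ∎

The next lemma describes the possible shapes of the fitted filter at frequency distance of order $1/M$ from a carrier. Set $\mathcal A_0=1$ and, for $p\ge1$,
$$\mathcal A_p(s)=\frac{s^p}{(p-1)!}\int_0^1y^{p-1}(1-y)^pe^{-sy}dy=b_ps^p+O(s^{p+1}).$$

**Lemma 2 (Limiting filters).** *Let*
$$\mathcal A(s)=1+\int_0^1W(y)e^{-sy}dy,\qquad W(y)=-\sum_{p\le n}\kappa_p\frac{(-y)^p}{p!},$$
*and suppose that $\mathcal A(s)=O(s^n)$ at zero.*

*(i) For some $\vartheta\in\mathbb C$, we have $\mathcal A=(1-\vartheta)\mathcal A_n+\vartheta\mathcal A_{n+1}$ and $\kappa_n=\vartheta d_n$. If $\vartheta=0$ and $n\ge1$, then $\kappa_{n-1}=d_{n-1}$.*

*(ii) If $0\le\vartheta\le1$, then $\mathcal A$ has no zero $s_0\ne0$ with $\operatorname{Re}s_0\ge0$.*

*Proof.* (i) Integrate by parts $p$ times. This puts $\mathcal A_p$ in the stated form, with $W$ equal to the $p$th derivative of $y^{p-1}(1-y)^p/(p-1)!$. That polynomial has degree $p-1$, and its top coefficient gives $\kappa_{p-1}=d_{p-1}$.

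Vanishing to order $n$ imposes $n$ independent conditions on $n+1$ coefficients. The solutions form a line, which contains $\mathcal A_n$ and $\mathcal A_{n+1}$.

(ii) Suppose that $s_0$ is such a zero. Solve $U'-s_0U=W$ with $U(0)=1$. Then
$$U(1)=e^{s_0}\mathcal A(s_0)=0,\qquad\int_0^1U(y)e^{-sy}dy=\frac{\mathcal A(s)}{s-s_0}.$$
Hence $\int_0^1U(y)(-y)^p\,dy/p!$ vanishes for $p<n$ and equals $-(1-\vartheta)b_n/s_0$ for $p=n$. It follows that
$$\int_0^1W\overline U=\frac{\vartheta(1-\vartheta)b_nd_n}{\overline{s_0}},$$
whose real part is nonnegative. The differential equation, however, shows that this real part equals $-\frac12-\operatorname{Re}s_0\int_0^1|U|^2<0$. ∎

The rest of the proof is deterministic. Take any sequence $h\to0$ and any noise realizations satisfying Lemma 1. It suffices to prove the conclusions along a subsequence, and we extract subsequences as needed.

### B. Structure of the Fitted Filter

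Write $S=\|A\|_\infty\ge1$, $X=|A|_z$ and $\chi_{jp}=\chi_{jp}(A)$.

#### 1) Normal equations

For $B\in\mathcal P$, we have $\langle A*x,B*x\rangle_I=0$. Substitute (9). Products of distinct carriers average to $O(h)$, by Abel summation. Together with Lemma 1, this gives
$$\sum_{j,p}m^{2p}\nu^h_{jp}\chi_{jp}\overline{\chi_{jp}(B)}+\sigma^2\langle A,B\rangle=\mathrm{Err}(B),\tag{12}$$
where
$$|\mathrm{Err}(B)|\lesssim\sigma^2\sqrt m\,S\|B\|_1+\sigma\sqrt h\,(\sqrt m\,S+X)|B|_z+\sigma\sqrt h\,X\|B\|_\infty+hX|B|_z .$$
The four terms come from the noise–noise product, the two mixed products, and the distinct carriers. The Taylor remainders contribute $\lesssim m^NM^2S\|B\|_1$, which the first term absorbs.

Test (12) with $B=\sum\chi_{jp}B^{jp}$. By (11), we have $|B|_z=X$, $\|B\|_\infty\lesssim S$ and $\|B\|_1\lesssim S/M$. Thus
$$X^2\lesssim\sigma^2S^2/M+\sigma\sqrt h\,SX+\sqrt h\,X^2 .$$
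Since $h\le1/M$, we get $X\lesssim\sigma S/\sqrt M$. The error bound now becomes
$$|\mathrm{Err}(B)|\lesssim S\big(\sigma^2\sqrt m\,\|B\|_1+\sigma\sqrt h\,\delta_h|B|_z\big),\qquad\delta_h=\sqrt m+M^{-1/2}.\tag{13}$$

#### 2) Reduction to a fixed number of unknowns

Decompose
$$A=1-\frac1M\sum_{j,p}\kappa_{jp}G_{jp}+A^\perp,\qquad A^\perp\in\mathcal P\ominus\mathcal V.\tag{14}$$
Let $\Gamma_\theta\in\mathcal P$ have coefficients $e^{-ir\theta}$, and take $B=\Gamma_\theta-\sum\chi_{jp}(\Gamma_\theta)B^{jp}$. Then $|B|_z=0$, $\|B\|_1\lesssim1$ and $\langle A,B\rangle=A^\perp(e^{i\theta})$. Equations (12) and (13) give
$$\|A^\perp\|_\infty\lesssim\sqrt m\,S.\tag{15}$$

Next take $B=B^{jp}$, for which $\langle A,B\rangle=-\kappa_{jp}/M$. Define
$$\rho_{jp}=\frac{\nu^h_{jp}\,m^{2p+1}}{\sigma^2h}.$$
Multiplying (12) by $M/\sigma^2$ gives
$$\rho_{jp}\chi_{jp}=\kappa_{jp}+\eta_{jp},\qquad|\eta_{jp}|\lesssim S\sqrt m\,\big(1+\delta_h\sqrt{\rho_{jp}}\big).\tag{16}$$

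By (14), $\chi=\chi(1)-H\kappa$. With $\rho$ viewed as a diagonal matrix, this means
$$(\rho+H^{-1})\chi=H^{-1}\chi(1)+\eta .$$
Take the inner product with $\chi$ and apply the weighted Cauchy–Schwarz inequality. We obtain
$$\sum(1+\rho_{jp})|\chi_{jp}|^2\le C+C\sum\frac{|\eta_{jp}|^2}{1+\rho_{jp}}\le C+o(S^2).$$
Hence $|\kappa|\le C+o(S)$. Equations (10), (14) and (15) give $S\le C+o(S)$. Therefore $S$, $\chi$ and $\kappa$ are bounded.

Two consequences will be used below. First, (16) gives
$$\eta_{jp}=o\big(1+\sqrt{m\rho_{jp}}\big).\tag{17}$$
Second, the sum over $j,p$ in (14) has coefficients $O(1/M)$, and the partial sums of $A^\perp$ tend to zero by (15). Thus
$$\sup_{r_0,\theta}\Big|\sum_{r\le r_0}A_re^{ir\theta}\Big|\le C.\tag{18}$$

#### 3) Selection of the order

Assumption (H3) says that
$$\rho_{jn}\ge cm,\qquad m\rho_{jn}\to0 .$$
Hence $\rho_{jp}\to\infty$ for $p<n$, and $\rho_{jp}\to0$ for $p>n$. By (16) and (17),
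$$\chi_{jp}\to0\ \ (p<n),\qquad\kappa_{jp}\to0\ \ (p>n),\qquad\rho_{jn}\chi_{jn}=\kappa_{jn}+o(1).$$

Pass to a subsequence along which $\kappa$ converges and each $\rho_{jn}$ converges in $[0,\infty]$. For each $j$, the limits of the $\kappa_{jp}$ define a function $\mathcal A^{(j)}$ as in Lemma 2. By (14) and Riemann sums, its Taylor coefficients at zero are the limits of the $\chi_{jp}$. It therefore vanishes to order $n$.

Lemma 2(i) gives $\chi_{jn}\to(1-\vartheta_j)b_n$ and $\kappa_{jn}\to\vartheta_jd_n$. Combining these limits with $\rho_{jn}\chi_{jn}=\kappa_{jn}+o(1)$, we find
$$\vartheta_j=\lim\frac{b_n\rho_{jn}}{d_n+b_n\rho_{jn}}\in[0,1],\qquad\chi_{jn}=(1+o(1))\frac{b_nd_n}{d_n+b_n\rho_{jn}}.\tag{19}$$
This includes the case $\rho_{jn}\to\infty$, in which $\chi_{jn}\to0$ and $\vartheta_j=1$.

Put $\chi_*=1/(1+\rho_{1n})$ and $\Delta=m^n\chi_*$. Then $|\chi_{jn}|\asymp\chi_*$ for all $j$, and (H3) gives
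$$\Delta\asymp\min\Big(m^n,\frac{\sigma^2h}{m^{n+1}}\Big)\ge c\,\sigma\sqrt h,\qquad\frac m{\chi_*}\to0.\tag{20}$$

We now compare the terms $m^p\chi_{jp}$ with $\Delta$. For $p>n$, they are $O(m^{n+1})=o(\Delta)$. For $p<n$, equations (16) and (17) give
$$m^p\chi_{jp}=\frac{\sigma^2h}{\nu^h_{jp}m^{p+1}}(\kappa_{jp}+o(1))+o(\sigma\sqrt h).$$
Since $\sigma\sqrt h/m^n\to\sqrt\lambda$, this is $o(\Delta)$ unless $p=n-1$ and $\lambda>0$.

In that case $\rho_{jn}\to0$, so $\vartheta_j=0$, $\chi_{jn}\to b_n$ and $\kappa_{j,n-1}\to d_{n-1}$. The ratio of $m^{n-1}\chi_{j,n-1}$ to $m^n\chi_{jn}$ then tends to $\tau_j$.

In every case, coefficient by coefficient,
$$\sum_pm^p\chi_{jp}Q^h_{jp}=m^n\chi_{jn}\,(R_j+o(1)).\tag{21}$$

By (18), Taylor's formula and Abel summation, for $|ms|\le1$,
$$A(e^{-i\omega_j-hs})=\sum_pm^p\chi_{jp}Q^h_{jp}(s)+O(|ms|^N).\tag{22}$$
Thus $A(e^{-i\omega_j-hs})/(m^n\chi_{jn})\to R_j(s)$ locally uniformly. Hurwitz's theorem proves the assertion about eigenvalues.

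### C. Lower Bound on the Fitted Filter

Fix $\gamma\ge1$ larger than twice the modulus of every root of every $R_j$. For $|\zeta|\le e^{-\gamma h}$, write $\zeta=e^{-i\omega_j-hs}$, choosing $j$ and $s$ to minimize $|\operatorname{Im}s|$. Then $\operatorname{Re}s\ge\gamma$. Set $Y=\min(1,|ms|)$, with $Y=1$ at $\zeta=0$. We claim that, for small $h$,
$$|A(\zeta)|\ge c\,Y^n(\chi_*+Y).\tag{23}$$
It is enough to check this along a subsequence of an arbitrary sequence of points $\zeta$. There are three cases.

*Case 1: $|ms|\to\infty$.* Equations (10), (14) and (15), with the maximum principle for $A^\perp$, give $A(\zeta)\to1$.

*Case 2: $ms\to s_0\ne0$.* Riemann sums give $A(\zeta)\to\mathcal A^{(j)}(s_0)$. This limit is nonzero by Lemma 2(ii) and (19).

*Case 3: $ms\to0$.* Since $|s|\ge1$, equations (21) and (22) give
$$A(\zeta)=m^n\chi_{jn}\big(R_j(s)+o(|s|^n)\big)+m^{n+1}\chi_{j,n+1}Q^h_{j,n+1}(s)+O(Y^{n+2}).$$
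If $Y=o(\chi_*)$, the first term dominates, because $|R_j(s)|\ge c|s|^n$.

Otherwise we may assume $Y\ge c\chi_*$. Then $\chi_*\to0$, so $\vartheta_j=1$ and $\chi_{j,n+1}\to b_{n+1}$. Also $|s|\to\infty$, by (20). By (19), $\chi_{jn}/|\chi_{jn}|\to1$. Therefore
$$A(\zeta)=(ms)^n\big(|\chi_{jn}|+b_{n+1}ms+o(\chi_*+Y)\big).$$
Since $\operatorname{Re}s>0$, the first two terms in parentheses have a sum of modulus at least $c(\chi_*+Y)$. This proves (23).

In particular, $A$ has no zero in the disc $|\zeta|\le e^{-\gamma h}$. On its boundary $\mathcal C$, with normalized measure, we have
$$\min_{\mathcal C}|A|\ge c\Delta,\qquad\int_{\mathcal C}|A|^{-2}\le\frac C{\sigma^2}.\tag{24}$$
The first bound follows from $Y\ge m$. For the second, (23) bounds the integral by
$$C+Ch\int_{\mathbb R}\frac{dy}{|ms|^{2n}(\chi_*+|ms|)^2},\qquad s=\gamma+iy .$$
If $n\ge1$, the last term is at most $Ch/\Delta^2\le C/\sigma^2$, by (20). If $n=0$, it is at most $Ch/(m\chi_*)\le C/\sigma^2$.

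### D. Convergence of the Extension

Let $F^h_j$ solve (2) with the initial derivatives of $f_j^h$. Then $F_j^h\to F_j$, with all derivatives, on compact sets. Put
$$z^*[t]=\sum_je^{i\omega_jt}F^h_j(ht),\qquad v=(x-z^*)\mathbf 1_{\{-M<t\le0\}},\qquad L=\lfloor T/h\rfloor .$$
The recurrence shows that, for $1\le\ell\le L$, the difference $\tilde x[\ell]-z^*[\ell]$ is the coefficient of $\zeta^\ell$ in $-(U_1+U_2)/A$, where
$$U_1(\zeta)=\sum_{t=1}^L(A*z^*)[t]\zeta^t,\qquad U_2(\zeta)=\sum_{t=1}^M(A*v)[t]\zeta^t .$$
Parseval's identity on $\mathcal C$ gives
$$h\sum_{\ell=1}^L|\tilde x[\ell]-z^*[\ell]|^2\le2e^{2\gamma T}h\int_{\mathcal C}\frac{|U_1|^2+|U_2|^2}{|A|^2}.\tag{25}$$

First consider $U_1$. Apply (9) to the envelopes $F^h_j$. By (21) and $R_j(D)F^h_j=0$, each coefficient of $U_1$ is $o(\Delta)$, uniformly in $t$. The first bound in (24) shows that $U_1$ contributes $o(1)$ to (25).

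Next, split $U_2$ according to $v=\sigma w+(z-z^*)$.

The noise part is a truncation of $\sigma A(\zeta)\sum_{-M<t\le0}w[t]\zeta^t$. By Lemma 1(a), its supremum is $\lesssim\sigma\sqrt M$.

For the other part, $f_j^h-F_j^h$ vanishes to order $n$ at zero. Its supremum and its variation on $[-m,0]$ are thus $O(m^n)$. By (18) and Abel summation, each of the $M$ coefficients of this part is $O(m^n)$.

The second bound in (24) now gives, for some constant $C$,
$$h\int_{\mathcal C}\frac{|U_2|^2}{|A|^2}\le C(\log1/h)^C\,m+C\,\frac{m^{2n+2}}{\sigma^2h}.$$
Both terms tend to zero, by (H1) and (H3). This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

### A. Preliminaries

Rescaling $u$ and $k$ by $\sqrt{|\beta|}$, and conjugating if necessary, reduces the problem to $\beta=1$. We use three classical results.

1. *Grace–Walsh–Szegő theorem* [12]. Let $\Psi(r_1,\dots,r_n)$ be symmetric and affine in each variable. If the $r_l$ lie in a closed disc, then $\Psi(r_1,\dots,r_n)=\Psi(r,\dots,r)$ for some $r$ in that disc.

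2. *Hermite zeros* [13]. Let $\mathrm{He}_n(x)=\mathbb E(x-iZ)^n$, with $Z$ standard Gaussian. Its zeros lie in $[-2\sqrt n,2\sqrt n]$ and, after scaling, follow the semicircle law. Consequently, locally uniformly for $|q|>1$,
$$\frac1n\log\big|n^{-n/2}\mathrm{He}_n(\sqrt n(q+1/q))\big|\to\operatorname{Re}\Big(\log q+\frac1{2q^2}\Big).$$

3. *Saddle point principle.* Let $y_0$ be an interior point of a compact smooth path. Suppose that $\varphi_n$ is holomorphic near $y_0$ and that $n^{-1}\log|\varphi_n|\to\operatorname{Re}\Phi$ uniformly there, where $\Phi$ is holomorphic and $\Phi'(y_0)=0$. Suppose that $\operatorname{Re}\Phi$ has a negative second derivative along the path at $y_0$. Suppose also that, on the path outside each neighborhood of $y_0$, we have $\limsup\sup n^{-1}\log|\varphi_n|<\operatorname{Re}\Phi(y_0)$. Then $n^{-1}\log|\int\varphi_n|\to\operatorname{Re}\Phi(y_0)$.

For the last principle, write $\varphi_n=e^{n\Phi_n}$ near $y_0$, where $\Phi_n\to\Phi$ up to imaginary constants. Shift the path locally through the critical point of $\Phi_n$ and apply Laplace's method. Applying the principle along convergent sequences of parameters gives local uniformity in those parameters.

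### B. Representation of the Error

By (6), $Q_n(D)E_n=i^nP_nf$, with zero initial conditions. Hence
$$E_n(u)=i^n\int_0^u\psi_n(u-v)P_n(v)e^{iv^2/2}dv,\qquad\psi_n(t)=\frac1{2\pi i}\oint\frac{e^{st}}{Q_n(s)}ds,\tag{26}$$
where the contour surrounds the roots of $Q_n$.

Let $u_1,\dots,u_n\in[-k,0]$ be the zeros of $P_n$. Formula (6) reads
$$Q_n(s)=\mathbb E\prod_{l=1}^n\big(s-iu_l+e^{-i\pi/4}Z\big).$$
By the Grace–Walsh–Szegő theorem, for each $x\in\mathbb C$ there is $r$ with $|r|\le k$ such that
$$Q_n(e^{i\pi/4}x)=e^{in\pi/4}\mathrm{He}_n(x-r).\tag{27}$$
Thus the roots of $Q_n$ lie within distance $k$ of the segment $e^{i\pi/4}[-2\sqrt n,2\sqrt n]$.

The function $\psi_n(t)$ is the divided difference of $s\mapsto e^{st}$ at these roots. The Hermite–Genocchi formula gives, for $t\ge0$,
$$|\psi_n(t)|\le\frac{t^{n-1}}{(n-1)!}e^{(2\sqrt n+k)t}.$$
Also $|P_n(v)|\le(v+k)^n$ for $v\ge0$. Inserting both bounds in (26) and enlarging the range of integration to $[-k,u]$ proves (7).

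### C. Asymptotics of $\psi_n$

Put $t=\sqrt n\,y$, $\zeta=e^{i\pi/4}y$ and $s=e^{i\pi/4}\sqrt n(q+1/q)$. By (27) and the asymptotics of $\mathrm{He}_n$, the integrand of $n^{n/2}\psi_n(t)$ has modulus $\exp(n\operatorname{Re}\Phi(q)+o(n))$, locally uniformly for $|q|>1$. Here
$$\Phi(q)=\zeta\Big(q+\frac1q\Big)-\log q-\frac1{2q^2}.$$

Let $y$ be complex with $0<|y|<1$, and integrate over the circle $q=e^{i\theta}/\zeta$. On this circle,
$$\operatorname{Re}\Phi=\cos\theta+\log|\zeta|+\operatorname{Re}\frac{\zeta^2}2\big(1-(1-e^{-i\theta})^2\big)\le1+\log|\zeta|+\operatorname{Re}\frac{\zeta^2}2-(1-|\zeta|^2)(1-\cos\theta).$$
Equality holds at $\theta=0$, and $\Phi'(1/\zeta)=0$. The saddle point principle gives, locally uniformly for $0<|y|<1$,
$$\frac1n\log\big|n^{n/2}\psi_n(\sqrt n\,y)\big|\to\operatorname{Re}\Big(1+\log y+\frac{iy^2}2\Big).\tag{28}$$

For real $y\ge1$, use circles $|q|=\varrho$ with $\varrho\downarrow1$. On the unit circle,
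$$\operatorname{Re}\Phi=\sqrt2\,y\cos\theta-\tfrac12\cos2\theta\le\tfrac12(1+y^2).$$
For $y$ near zero, use a large circle. Altogether, for every nonnegative sequence $y_n\to y$,
$$\limsup\frac1n\log\big|n^{n/2}\psi_n(\sqrt n\,y_n)\big|\le\Lambda(y):=\begin{cases}1+\log y,&0\le y\le1,\\(1+y^2)/2,&y\ge1,\end{cases}\tag{29}$$
with $\Lambda(0)=-\infty$.

### D. Asymptotics of the Error

In (26), take $u=\xi\sqrt n$ with $0<\xi<2$, and replace $v$ by $v\sqrt n$. We have
$$n^{-n/2}P_n(\sqrt n\,v)=\prod_l\big(v-u_l/\sqrt n\big).$$
By (29), the exponential rate of the integrand is at most $\Lambda(y)+\log(\xi-y)$, where $y=\xi-v$.

For $y\le1$, this rate equals $1+\log(y(\xi-y))$, which is largest at $y=\xi/2$. For $1\le y<\xi$, its derivative is $y-1/(\xi-y)$. This is negative, because $y(\xi-y)\le\xi^2/4<1$. The rate therefore has its unique maximum at $v=\xi/2$, with value $1+\log(\xi^2/4)$.

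In a complex neighborhood of $v=\xi/2$, equation (28) shows that the exact rate is the real part of
$$1+\log\big(v(\xi-v)\big)+\frac i2\big(v^2+(\xi-v)^2\big).$$
This function has a critical point at $\xi/2$, where its real part has second derivative $-8/\xi^2$. A second application of the saddle point principle proves (8).

Finally, the bound (29) applies along all convergent sequences, and the maximum of $\Lambda(y)+\log v$ over $y,v\ge0$ with $y+v\le\xi$ is again $1+\log(\xi^2/4)$. This gives the assertion about the maximum of $|E_n|$. ∎
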